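# A Short Proof of Strong Convergence for an Adaptive Inertial Tseng Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of strong convergence for the adaptive inertial viscosity Tseng method of Kitkuan, Padcharoen and Akkasriworn. The setting is a solvable inclusion in a real Hilbert space, given by a monotone Lipschitz operator and a maximal monotone operator. As in the original proof, the viscosity map $f$ is a contraction, the weights $\psi_n$ tend to zero and are not summable, and the inertial terms are $o(\psi_n)$. A single one-step inequality replaces the boundedness argument, the selection of subsequences and the study of weak cluster points. The published formula for the limit needs a correction. With $\Omega$ the solution set, the limit satisfies $z=P_\Omega(f(z)/2)$, and an example shows that the published formula $z=P_\Omega f(z)$ can fail. The same proof gives the published formula when one factor is removed from the algorithm.

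**Keywords:** Monotone inclusion; Tseng's method; Viscosity approximation; Strong convergence

## 1. Introduction

Many problems in convex optimization and signal recovery ask for a zero of a sum of two monotone operators. Let $\mathcal H$ be a real Hilbert space, let $\mathcal K:\mathcal H\to\mathcal H$ be monotone and Lipschitz, and let $\mathcal B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. The problem is to

$$\text{find } z\in\mathcal H\ \text{ such that }\ 0\in(\mathcal K+\mathcal B)z. \tag{1.1}$$

We assume that its solution set $\Omega$ is nonempty, and write $J^{\mathcal B}_\eta=(\mathcal I+\eta\mathcal B)^{-1}$.

The standard convergence theory of forward-backward splitting [1] requires $\mathcal K$ to be cocoercive. Tseng [2] removed this requirement by adding a second forward step. His method sends a point $z_n$ to $t_n$, where

$$s_n=J^{\mathcal B}_{\eta_n}(z_n-\eta_n\mathcal Kz_n),\qquad t_n=s_n-\eta_n(\mathcal Ks_n-\mathcal Kz_n). \tag{1.2}$$

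For suitable step sizes it converges weakly. Gibali and Thong [3] obtained strong convergence by combining it with Moudafi's viscosity technique [4].

Kitkuan, Padcharoen and Akkasriworn [5] used a non-monotone adaptive step size, of the kind in [6], and placed (1.2) between the steps

$$z_n=(1-\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad x_{n+1}=\psi_nf(x_n)+(1-\psi_n)t_n. \tag{1.3}$$

Their main result, [5, Theorem 3.5], states that $x_n$ converges strongly to the point $z=P_\Omega f(z)$.

**That formula for the limit is false in general** (Example 5.1). The factor $1-\psi_n$ in $z_n$ pulls the iterates toward the origin with the same weight that pulls them toward $f(x_n)$. Under the hypotheses used in [5], listed in Assumption 1 below, we prove that the unmodified algorithm converges strongly to the point $z=P_\Omega(f(z)/2)$. We also prove that the limit is $z=P_\Omega f(z)$ when that factor is omitted from $z_n$.

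The proofs known to us for results of this type, with no further regularity of $\{\psi_n\}$, have four stages:

1. Show that the iterates are bounded.
2. Select subsequences, by Maingé's lemma [7], by the lemma of Saejung and Yotkaew [8] as in [5], or by a related device such as [9, Lemma 3.1].
3. Show that the residual vanishes along these subsequences.
4. Deduce the sign of a limit superior, usually through weak cluster points.

A known variant keeps the negative residual term, divided by $\psi_n$, inside the limit superior and selects a subsequence attaining it. This shortens the second stage but retains all four.

The closest earlier arguments treat the fourth stage by comparing the iterates with a resolvent curve. This idea is used for Halpern-type proximal point methods by Kamimura and Takahashi [10], Aoyama and Toyoda [11], and Sipoş [12]. See also Pinto [13] on the removal of weak compactness. In [11, 12] the comparison comes after the first three stages. Another approach follows the moving regularized problem, as in the residual estimates of Chen [14], and must then control the change of the weights from step to step.

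In this paper we use the resolvent comparison inside a single iteration, with resolvent parameter $\eta_n/\sqrt{\psi_n}$. Completing a square then eliminates the residual. The result is Lemma 3.2, which we have not found in the literature. It gives, for all large $n$,

$$\|x_{n+1}-z\|^2\le(1-c\psi_n)\|x_n-z\|^2+o(\psi_n)\big(1+\|x_n-z\|^2\big)$$

with $c>0$, and convergence follows at once. None of the four stages is needed. Apart from elementary Hilbert space geometry and the contraction principle, the proof quotes only Minty's theorem.

## 2. Preliminaries

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$z=P_Cu\iff z\in C\ \text{ and }\ \langle u-z,y-z\rangle\le0\ \text{ for all } y\in C. \tag{2.1}$$

Minty's theorem [15, 16] states that a monotone operator $\mathcal A$ is maximal if and only if $\mathcal I+\lambda\mathcal A$ is onto for some $\lambda>0$, equivalently for every $\lambda>0$. Its resolvents are then single-valued and nonexpansive on $\mathcal H$.

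Put $\mathcal A=\mathcal K+\mathcal B$, and let $\mathcal L>0$ be a Lipschitz constant of $\mathcal K$. If $0<\lambda<1/\mathcal L$ and $u\in\mathcal H$, then $x\mapsto J^{\mathcal B}_\lambda(u-\lambda\mathcal Kx)$ is a contraction, and its fixed point satisfies $u\in x+\lambda\mathcal Ax$. Hence $\mathcal A$ is maximal monotone. We write $J_\lambda=(\mathcal I+\lambda\mathcal A)^{-1}$. By maximality,

$$p\in\Omega\iff\langle w,s-p\rangle\ge0\ \text{ whenever } w\in\mathcal As. \tag{2.2}$$

In particular, $\Omega$ is closed and convex.

The first lemma is classical; see [16, Chapter 23]. We include the standard argument, which is that of Halpern [17].

**Lemma 2.1.** *For every $u\in\mathcal H$, $J_\lambda u\to P_\Omega u$ as $\lambda\to\infty$.*

*Proof.* Put $p_\lambda=J_\lambda u$, so that $u-p_\lambda\in\lambda\mathcal Ap_\lambda$. Let $y$ be either $p_\nu$ with $\nu>\lambda$, or $P_\Omega u$. Then $c(u-y)\in\lambda\mathcal Ay$, with $c=\lambda/\nu$ or $c=0$ respectively. Monotonicity gives

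$$(1-c)\langle u-p_\lambda,p_\lambda-y\rangle\ge c\|p_\lambda-y\|^2\ge0,$$

and therefore

$$\|p_\lambda-y\|^2\le\|u-y\|^2-\|u-p_\lambda\|^2.$$

Thus $\|u-p_\lambda\|$ is nondecreasing and at most $\|u-P_\Omega u\|$, and $p_\lambda$ is Cauchy as $\lambda\to\infty$. Since $\mathcal Ap_\lambda\ni(u-p_\lambda)/\lambda\to0$, monotonicity and (2.2) show that its limit $p$ lies in $\Omega$. As $\|u-p\|\le\|u-P_\Omega u\|$, we have $p=P_\Omega u$. □

**Lemma 2.2.** *Let $z,v\in\mathcal H$, $w\in\mathcal As$ and $\lambda>0$. Then*

$$\langle v-\lambda w,s-z\rangle\le\|J_\lambda(z+v)-z\|\,\|s-z+v-\lambda w\|.$$

*Proof.* Put $p=J_\lambda(z+v)-z$, so that $v-p\in\lambda\mathcal A(z+p)$. Monotonicity gives $\langle v-\lambda w-p,\ s-z-p\rangle\le0$, that is,

$$\langle v-\lambda w,s-z\rangle\le\langle p,\ s-z+v-\lambda w\rangle-\|p\|^2.$$

Apply the Cauchy–Schwarz inequality. □

The last lemma is a variant of Xu's recursion lemma [18].

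**Lemma 2.3.** *Let $c\in(0,1]$, $\psi_n\in(0,1)$, $\sum\psi_n=\infty$ and $\rho_n\to0$. If $h_n\ge0$ and*

$$h_{n+1}\le(1-c\psi_n)h_n+\psi_n\rho_n(1+h_n)$$

*for all large $n$, then $h_n\to0$.*

*Proof.* Let $\tau\in(0,1)$. For large $n$ we have $\rho_n\le c\tau/2$, and so

$$h_{n+1}-\tau\le(1-c\psi_n/2)(h_n-\tau).$$

Since $\prod(1-c\psi_n/2)=0$, iteration gives $\limsup h_n\le\tau$. □

## 3. Main Results

**Assumption 1.**

(A1) $\mathcal K$ is monotone and $\mathcal L$-Lipschitz, $\mathcal B$ is maximal monotone, and $\Omega\ne\emptyset$.

(A2) $f:\mathcal H\to\mathcal H$ is a contraction with constant $\delta\in[0,1)$.

(A3) $\mu\in(0,1)$, $\eta_1>0$, $\varphi_n\ge0$ and $\sum\varphi_n<\infty$.

(A4) $\psi_n\in(0,1)$, $\psi_n\to0$, $\sum\psi_n=\infty$, $\varepsilon_n>0$ and $\varepsilon_n/\psi_n\to0$.

Condition (A2) and the limit $\varepsilon_n/\psi_n\to0$ are left out of the statement of [5, Theorem 3.5]. Its proof uses both, at (3.26) and (3.23) there.

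**Algorithm A.** Fix $\sigma\in\{0,1\}$ and $x_0,x_1\in\mathcal H$. For $n\ge1$, proceed as follows.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set

$$z_n=(1-\sigma\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2.** Compute $s_n$ and $t_n$ by (1.2).

**Step 3.** Set $x_{n+1}=\psi_nf(x_n)+(1-\psi_n)t_n$ and

$$\eta_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|s_n-z_n\|}{\|\mathcal Ks_n-\mathcal Kz_n\|},\ \eta_n+\varphi_n\right\},&\mathcal Ks_n\ne\mathcal Kz_n,\\[2mm] \eta_n+\varphi_n,&\text{otherwise.}\end{cases}$$

For $\sigma=1$ this is Algorithm 2 of [5], whose additional upper bound on $\theta_n$ we do not need. We read $f(x)$ in [5, (3.19)] as $f(x_n)$, as the proof there does. That algorithm stops if $s_n=z_n$, in which case $s_n\in\Omega$. We let the iteration continue, so every non-terminating run is covered.

We first record two standard properties of Tseng's step. They make it a hybrid proximal extragradient step in the sense of Solodov and Svaiter [19].

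**Lemma 3.1.** *Under Assumption 1, $\inf\eta_n>0$, and there is $q\in(0,1)$ such that, for all large $n$,*

$$z_n-t_n\in\eta_n\mathcal As_n,\qquad\|t_n-s_n\|\le q\|z_n-s_n\|. \tag{3.1}$$

*Proof.* We have $z_n-\eta_n\mathcal Kz_n-s_n\in\eta_n\mathcal Bs_n$. Adding $\eta_n\mathcal Ks_n$ gives the inclusion.

The update rule gives $\min\{\mu/\mathcal L,\eta_n\}\le\eta_{n+1}\le\eta_n+\varphi_n$. Hence $\eta_n\ge\min\{\mu/\mathcal L,\eta_1\}$, and $\eta_n+\sum_{k\ge n}\varphi_k$ is nonincreasing. So $\eta_n$ has a positive limit. Finally,

$$\|t_n-s_n\|=\eta_n\|\mathcal Ks_n-\mathcal Kz_n\|\le\mu\frac{\eta_n}{\eta_{n+1}}\|z_n-s_n\|,$$

so any $q\in(\mu,1)$ will do. □

Tseng's step does not increase the distance to a solution $z$. The next lemma shows that this remains almost true if we add $\psi_na$ before the step and $\psi_nb$ after it, provided that $a+b$ is normal to $\Omega$ at $z$.

**Lemma 3.2.** *Let Assumption 1 hold, and let $z,a,b\in\mathcal H$ satisfy $P_\Omega(z+a+b)=z$. Put*

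$$X_n=z_n-z-\psi_na,\qquad Y_n=t_n-z+\psi_nb.$$

*Then there is a sequence $\kappa_n\to0$ such that, for all large $n$,*

$$\|Y_n\|^2\le\|X_n\|^2+\psi_n\kappa_n\big(1+\|X_n\|^2\big). \tag{3.2}$$

*Proof.* Put $v=a+b$, $M=\|a\|+\|b\|$ and

$$\lambda_n=\eta_n/\sqrt{\psi_n},\qquad d_n=\|J_{\lambda_n}(z+v)-z\|.$$

Since $\lambda_n\to\infty$, Lemma 2.1 gives $d_n\to0$.

Fix $n$ satisfying (3.1), and drop the index from $X,Y,\psi,\lambda,d$. Write

$$S=s_n-z,\qquad g=z_n-t_n,\qquad r=\|X-S\|.$$

Then $Y-X=\psi v-g$ and $\|z_n-s_n\|\le r+\psi\|a\|$. Hence (3.1) gives

$$\|Y-S\|\le qr+\psi M,\qquad\|g\|\le2(r+\psi M).$$

We have $\langle g,S\rangle\ge0$ by (2.2). Apply Lemma 2.2 with $s=s_n$ and $w=g/\eta_n$, and multiply by $\psi$, noting that $\psi\lambda w=\sqrt\psi\,g$. Using $\psi<1$ and $\|S\|\le\|X\|+r$, we obtain

$$\begin{aligned}
\langle Y-X,S\rangle&\le\langle\psi v-\sqrt\psi\,g,\ S\rangle\\
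&\le d\,\big\|\psi(S+v)-\sqrt\psi\,g\big\|\\
&\le d\big(\psi\|X\|+3\sqrt\psi\,r+3\psi M\big).
\end{aligned}$$

Consequently,

$$\begin{aligned}
\|Y\|^2-\|X\|^2&=\|Y-S\|^2-r^2+2\langle Y-X,S\rangle\\
&\le-(1-q^2)r^2+2\big(\psi M+3d\sqrt\psi\big)r+\psi^2M^2+2\psi d\big(\|X\|+3M\big)\\
&\le\psi\left[\frac{(M\sqrt\psi+3d)^2}{1-q^2}+\psi M^2+2d\big(\|X\|+3M\big)\right],
\end{aligned}$$

where the last step maximizes the quadratic in $r$. Since $2\|X\|\le1+\|X\|^2$, inequality (3.2) holds with

$$\kappa_n=\frac{(M\sqrt{\psi_n}+3d_n)^2}{1-q^2}+\psi_nM^2+(1+6M)d_n\to0.\qquad\square$$

**Theorem 3.3.** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm A converges strongly to the unique point $z\in\Omega$ satisfying*

$$z=P_\Omega\!\left(\frac{f(z)}{1+\sigma}\right).$$

*In particular, Algorithm 2 of [5] converges strongly to the point $z=P_\Omega(f(z)/2)$.*

*Proof.* The point $z$ exists and is unique by the contraction principle. Take $a=-\sigma z$ and $b=f(z)-z$. Then $a+b$ is a positive multiple of $f(z)/(1+\sigma)-z$, so $P_\Omega(z+a+b)=z$ by (2.1). In the notation of Lemma 3.2, Steps 1 and 3 read

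$$\begin{aligned}
X_n&=(1-\sigma\psi_n)\big(x_n-z+\theta_n(x_n-x_{n-1})\big),\\
x_{n+1}-z&=\psi_n\big(f(x_n)-f(z)+\psi_nb\big)+(1-\psi_n)Y_n.
\end{aligned}$$

Put $e_n=\|x_n-z\|$. We use the elementary bound

$$(e+h)^2\le e^2+(h+h^2)(1+e^2)\qquad(e,h\ge0). \tag{3.3}$$

Since $\|X_n\|\le e_n+\varepsilon_n$ and $\varepsilon_n=o(\psi_n)$, inequalities (3.2) and (3.3) give

$$\|Y_n\|^2\le e_n^2+o(\psi_n)(1+e_n^2).$$

By convexity of the squared norm, and (3.3) once more, for all large $n$,

$$\begin{aligned}
e_{n+1}^2&\le\psi_n\big(\delta e_n+\psi_n\|b\|\big)^2+(1-\psi_n)\|Y_n\|^2\\
&\le\big(1-(1-\delta^2)\psi_n\big)e_n^2+o(\psi_n)(1+e_n^2).
\end{aligned}$$

Lemma 2.3 yields $e_n\to0$. □

**Remark 3.4.** The conclusion printed in [5, Theorem 3.5] therefore holds exactly when $P_\Omega\circ f$ and $P_\Omega\circ(f/2)$ have the same fixed point. This is so if $\Omega$ is a singleton. It is also so if $f(x)=cx$ with $0\le c<1$, as in the experiments of [5], because both fixed points are then $P_\Omega0$ by (2.1).

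The argument also covers Algorithm 1 of [5], which has no viscosity step.

**Theorem 3.5.** *Assume (A1), (A3) and (A4). In Algorithm A take $\sigma=1$, and replace the update of $x_{n+1}$ by $x_{n+1}=t_n$. Then $\{x_n\}$ converges strongly to $P_\Omega0$.*

*Proof.* Lemmas 3.1 and 3.2 use neither $f$ nor the rule defining $x_{n+1}$. Take $z=P_\Omega0$, $a=-z$ and $b=0$, and put $e_n=\|x_n-z\|$. Then $\|Y_n\|=e_{n+1}$ and $\|X_n\|\le(1-\psi_n)e_n+\varepsilon_n$. By (3.2) and (3.3),

$$e_{n+1}^2\le(1-\psi_n)e_n^2+o(\psi_n)(1+e_n^2).$$

Apply Lemma 2.3. □

## 4. Convex minimization problem

Let $\mathcal S:\mathcal H\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and let $\mathcal T:\mathcal H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then $\nabla\mathcal S$ is monotone, $\partial\mathcal T$ is maximal monotone, and the zeros of $\nabla\mathcal S+\partial\mathcal T$ are the minimizers of $\mathcal S+\mathcal T$ [16]. Theorems 3.3 and 3.5 thus apply to Algorithms 4 and 3 of [5], respectively.

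**Corollary 4.1.** *Suppose that the set $\Omega$ of minimizers of $\mathcal S+\mathcal T$ is nonempty and that (A2)–(A4) hold. With $\mathcal K=\nabla\mathcal S$ and $\mathcal B=\partial\mathcal T$, Algorithm A converges strongly to the minimizer $z=P_\Omega(f(z)/(1+\sigma))$. The variant in Theorem 3.5 converges strongly to the minimizer of least norm.*

## 5. Numerical example

The following example is computed exactly and does not rely on Section 3.

**Example 5.1.** Let $\mathcal H=\mathbb R^2$, $\mathcal K=0$ and $\mathcal B(\xi,\zeta)=\{(0,\zeta)\}$, so that $\Omega=\mathbb R\times\{0\}$. Run Algorithm 2 of [5] with

$$f\equiv(2,2),\quad\psi_n=\frac1{n+1},\quad\varepsilon_n=\psi_n^2,\quad\theta_n=\varphi_n=0,\quad\eta_1=1,\quad x_0=x_1=(1,1),$$

and any $\mu\in(0,1)$. Assumption 1 holds, and $\eta_n=1$ for all $n$. Writing $x_n=(\xi_n,\zeta_n)$, we have

$$z_n=(1-\psi_n)(\xi_n,\zeta_n),\qquad s_n=t_n=(1-\psi_n)(\xi_n,\zeta_n/2).$$

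Hence

$$\xi_{n+1}=\frac2{n+1}+\frac{n^2}{(n+1)^2}\,\xi_n,\qquad\zeta_{n+1}=\frac2{n+1}+\frac{n^2}{2(n+1)^2}\,\zeta_n.$$

Since $\zeta_n>0$, the stopping test $s_n=z_n$ is never met. Induction gives $\xi_n=1+(n-1)/n^2$, and $\zeta_{n+1}\le\zeta_n/2+2/(n+1)$ gives $\zeta_n\to0$. Thus $x_n\to(1,0)$. This is the fixed point of $P_\Omega\circ(f/2)$, whereas the fixed point of $P_\Omega\circ f$ is $(2,0)$.

The discrepancy enters the published proof at [5, (3.33)]. There a cross term of order $\psi_n$ is discarded, although it need not be nonpositive.

## 6. Conclusions

Under Assumption 1, strong convergence of the method of [5] follows from the one-step estimate (3.2) and a scalar recursion. The proof needs no prior bound on the iterates, no subsequences and no weak topology, and it never shows separately that the residual vanishes. It also identifies the correct limit, $z=P_\Omega(f(z)/2)$ for the published algorithm and $z=P_\Omega f(z)$ when the factor $1-\psi_n$ is removed from its first step.
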